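\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\Pr}{\mathop{\bf Pr\/}}
\newcommand{\E}{\mathop{\bf E\/}}
\newcommand{\reals}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\calA}{\mathcal A}
\newcommand{\calF}{\mathcal F}
\newcommand{\calU}{\mathcal U}
\newcommand{\calX}{\mathcal X}
\newcommand{\calY}{\mathcal Y}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\one}{\mathbf 1}
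\newcommand{\ba}{\mathbf a}
\def\<{\langle}
\def\>{\rangle}
\def\wh{\widehat}
\def\wt{\widetilde}

\title{The Computational Price of Replicable Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bandit algorithm is replicable if two runs with a common seed and independent rewards are likely to pull identical sequences of arms. Work on this notion has measured its statistical price. We show that it also has a computational price, which can be far larger. We construct linear bandits with $d$ unknown parameters on which the minimax regret is $\Theta(\sqrt{dT})$, and on which this rate survives either requirement alone. It is attained with one call to a linear optimization oracle, and it is attained replicably up to a logarithmic factor. Yet every replicable algorithm that makes polynomially many optimization or separation queries has regret $\Omega(d\sqrt T)$. The separation is unconditional, and all these rates are tight up to absolute constants. A polynomial gap persists without oracles: unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time replicable algorithm comes within a factor $d^{\Omega(1)}$ of the best replicable Bayesian regret, even on explicit action sets where linear optimization and rate-optimal non-replicable learning both take polynomial time.
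\end{abstract}

\section{Introduction}

An experiment is easier to trust when an independent team can repeat it, and surveys suggest that such attempts often fail \cite{baker}. Adaptive experiments are especially fragile, because noise in the early observations changes which measurements are taken later. Building on the notion of replicable learning of \cite{ilps}, Esfandiari, Kalavasis, Karbasi, Krause, Mirrokni and Velegkas \cite{source} asked for bandit algorithms whose whole sequence of decisions can be reproduced from fresh data.

We work with stochastic linear bandits. There is a compact convex action set $\calA$ and a known parameter set $\Theta$, both inside the Euclidean unit ball. In round $t=1,\dots,T$ the learner pulls $a_t\in\calA$ and observes $\<\theta,a_t\>+\eta_t$. The parameter $\theta\in\Theta$ is unknown, and the $\eta_t$ are independent, centered and $1$-subgaussian. The regret is the expectation of
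\[
R_T=\sum_{t=1}^T\Big(\max_{a\in\calA}\<\theta,a\>-\<\theta,a_t\>\Big).
\]

\begin{definition}[Replicable Bandit Algorithm \cite{source}]
An algorithm is $\rho$-replicable if, for every $\theta\in\Theta$, two runs that use the same random seed and independent noise produce the same sequence $(a_1,\dots,a_T)$ with probability at least $1-\rho$.
\end{definition}

A large action set cannot be listed, so efficient algorithms reach it through oracles. We allow two. For $v\ne0$, $\texttt{Opt}(v)$ returns the least-norm maximizer of $\<v,\cdot\>$ over $\calA$. The oracle $\texttt{Proj}(a)$ returns the point of $\calA$ nearest to $a$, which also answers membership and separation queries.

The algorithm of \cite{source} for infinite action sets takes exponential time, and its authors trace the difficulty to a norm maximization step inside G-optimal design. They note that non-replicable elimination meets the same difficulty, and they regard the overhead added by replicability as minimal. For their algorithm this is so. However, non-replicable learners can avoid norm maximization altogether \cite{hk,gopalan}. This leads to the question that we study:
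\begin{center}
\emph{If a regret bound can be attained efficiently, and can also be attained replicably,\\ can it be attained efficiently and replicably at the same time?}
\end{center}
One might expect so, since the usual way to obtain replicability is to round an estimate of $\theta$ before passing it to the optimizer. We show that the answer is no. Table~\ref{tab} summarizes the results. In the oracle setting, the statistical price of replicability is a logarithm, while the price paid by efficient algorithms is $\sqrt d$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|c|c|c|}
\hline
\multicolumn{5}{|c|}{\texttt{Summary of Results}}\\ \hline
\texttt{Setting}&\texttt{Computation}&\texttt{Non-replicable}&\texttt{Replicable}&\texttt{Theorem}\\ \hline
Oracle access,&unrestricted&$\Theta(\sqrt{dT})$&$\Theta(\sqrt{dT}\log T)$&\ref{thm:oracle}\\ \cline{2-4}
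minimax regret&$T^{\log T}$ calls&$\Theta(\sqrt{dT})$&$\Theta(d\sqrt T)$&\\ \hline
Explicit set,&unrestricted&$\Theta(\sqrt{dT})$&$O(d^{39/40}\sqrt T)$&\ref{thm:np}\\ \cline{2-4}
Bayesian regret&polynomial time&$\Theta(\sqrt{dT})$&$\mathsf{NP}$-hard to get $o(d\sqrt T)$&\\ \hline
\end{tabular}
\caption{Regret on our two families of action sets, for $\rho=1/50$. The last two rows refer to the sets that come from satisfiable formulas.}
\label{tab}
\end{table}

\subsection{Related Work}

\paragraph{Replicable Bandits.}
For general action sets, \cite{source} obtain regret $\wt O(d^4\sqrt T/\rho^2)$, which \cite{dgsb} improve to $\wt O(d^3\sqrt T/\rho)$. Lower bounds were given by \cite{komiyama} for two arms and by \cite{db} for many arms. These lower bounds are information-theoretic. To our knowledge, no earlier work separates efficient from unrestricted replicable bandit algorithms. Our Lemma~\ref{lem:resolution} uses an idea that appears in \cite{db}: integrate by parts, over the instances, a smoothed function of the most likely action sequence.

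\paragraph{Replicability and Computation.}
Under cryptographic assumptions, \cite{bun} construct an offline task that can be solved efficiently with differential privacy but not replicably. Further computational comparisons appear in \cite{kkvz}. The work of \cite{hopkins} ties replicable mean estimation to tilings of small surface area. It identifies the factor $\sqrt d$ that rounding a $d$-dimensional estimate costs, and it raises the question of rounding efficiently. Our oracle lower bound is independent of that question, since it allows unlimited computation between queries. Combining the exponential mechanism \cite{mt} with correlated sampling, as one of our algorithms does, is a known route to replicability; see \cite{bun}.

\paragraph{Oracle-Efficient Learning.}
Without replicability, the rate $\wt O(d\sqrt T)$, which is optimal for the worst action set, can be attained efficiently \cite{hk}, and even with one linear optimization per round \cite{gopalan}. Oracle lower bounds for online learning were proved in \cite{koren}. That a round convex body can conceal distant points from an oracle is classical \cite{bf,brieden}. We arrange such points so that they absorb the rounding error of a replicable learner.

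\section{Linear Bandits and Replicability}

This section introduces the instances and explains where the gap comes from. Throughout, $d$ exceeds a large absolute constant, logarithms are natural, and $c,C$ are positive absolute constants.

\subsection{Warm-up I: Rounding on a Paraboloid}

Let $\calU=[-1,1]^d$, $\calY=[-2,2]^d$ and $D(y,u)=\|y-u\|^2/2$. We write an arm as a pair $(y,h)\in\reals^d\times\reals$. Under the parameter $u\in\calU$, its mean reward is
\[
(\<u,y\>+h)/d^2 .
\]
This is the linear model with $a=(2y/d^{3/2},\,2h/d^2)$ and $\Theta=\{(u/(2\sqrt d),\,1/2):u\in\calU\}$. In that normalization, all arms and parameters below have norm at most one. The base set $\calA_0$ is the convex hull of
\begin{itemize}[itemsep=0pt]
\item the \emph{paraboloid arms} $(y,-\|y\|^2/2)$, for $y\in\calY$, and
\item the \emph{probes} $(d^{3/2}e_i/4,\,-d^2/4)$, for $i\in[d]$, whose mean rewards are $u_i/(4\sqrt d)-1/4$.
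\end{itemize}
For an action set $\calA\supseteq\calA_0$, define the affine functions
\[
L_u(y,h)=\|u\|^2/2-\<u,y\>-h,\qquad \ell_u=L_u-\min_{\calA}L_u .
\]
Then $R_T=d^{-2}\sum_t\ell_u(a_t)$. A paraboloid arm has $L_u=D(y,u)$, which vanishes at $y=u$, so $\ell_u\ge L_u$. A probe satisfies
\begin{equation}\label{eq:probe}
L_u\ge d^2/8,\qquad \|y-u\|\le d^{3/2}/2 .
\end{equation}

All our algorithms follow the template of Algorithm~\ref{alg}. Its input includes a \emph{rule}, which assigns a distribution $P_v$ over arms to each $v\in\reals^d$. The rule may depend on part of the seed. The final arm is drawn by correlated sampling, using an independent part of the seed.

\begin{proposition}[Correlated Sampling, see \cite{as}]\label{prop:cs}
For any family of distributions with densities with respect to a common $\sigma$-finite measure, there are random variables $X(P)\sim P$, all functions of one seed, with $\Pr[X(P)\ne X(P')]\le2\,\TV(P,P')$ for every pair $P,P'$.
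\end{proposition}

\begin{algorithm}[ht]
\caption{Probe and Commit}\label{alg}
\begin{algorithmic}[1]
\State \texttt{Input: horizon $T$, accuracy $\sigma\le1$, rule $(P_v)$}
\For{$i=1$ \textbf{to} $d$}
\State Pull probe $i$ for $\lceil16d/\sigma^2\rceil$ rounds and let $m_i$ be its average reward
\State $\wh u_i\gets4\sqrt d\,(m_i+1/4)$
\EndFor
\State Pull $\wh a=X(P_{\wh u})$ until round $T$ \Comment{Proposition~\ref{prop:cs}}
\end{algorithmic}
\end{algorithm}

The error $\xi=\wh u-u$ is $\sigma$-subgaussian, meaning that $\E e^{\<v,\xi\>}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. Every gap is at most $2$, so
\begin{equation}\label{eq:regret}
\E[R_T]\le 34\,d^2/\sigma^2+(T/d^2)\E[\ell_u(\wh a)] .
\end{equation}
Comparing each of two runs with $X(P_u)$ shows that the algorithm is $\rho$-replicable whenever
\begin{equation}\label{eq:tv}
\E[\TV(P_{\wh u},P_u)]\le\rho/4\qquad\text{for all }u\in\calU .
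\end{equation}

The paraboloid arm nearest to $\wh u$ loses about $d\sigma^2$, and then \eqref{eq:regret} gives regret $O(\sqrt{dT})$ on $\calA_0$. To satisfy \eqref{eq:tv}, we can blur $\wh u$ with Gaussian noise of size $\sigma\sqrt d/\rho$ per coordinate. The loss grows to $d^2\sigma^2/\rho^2$, and the regret to $d\sqrt T/\rho$.

\subsection{Warm-up II: Refunding the Rounding Error}

Suppose that we round $\wh u$ to a random set of points $\calX$. In high dimension, the squared distance from a given point to $\calX$ is almost deterministic: its relative fluctuations have order $1/d$. The rounding loss is therefore large but predictable, and most of it can be refunded by giving each point of $\calX$ a fixed bonus. For a finite $\calX\subset\calY$ and $0<b\le1$, let
\[
\calA(\calX,b)=\mathrm{conv}\big(\calA_0\cup\{(x,\;b-\|x\|^2/2):x\in\calX\}\big).
\]
We call the new arms \emph{raised}, and identify each with its point $x$. A raised arm has $L_u=D(x,u)-b$.

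We take $b$ slightly below the usual rounding loss. Then there is always a raised arm that is nearly optimal, and there is almost never one that is exactly optimal. A learner who knows $\calX$ can use these arms, while an optimization oracle is unlikely to return one. The next two definitions make this precise. Let $\Pi$ be the Euclidean projection onto $\calY$.

\begin{definition}
For $1\le\kappa\le d$, a parameter $u$ is \emph{$\kappa$-typical} if $D(x,u)\ge b(1+\kappa/d)$ for all $x\in\calX$. A nonzero linear functional $(y,h)\mapsto\<v,y\>+v_0h$ \emph{reveals} $x\in\calX$ if $v_0>0$ and $D(x,\Pi(v/v_0))\le b$.
\end{definition}

\begin{lemma}\label{lem:reveal}
If a nonzero functional does not reveal $x$, its value at the raised arm $x$ is at most its maximum over $\calA_0$. The inequality is strict if $x$ is in the interior of $\calY$.
\end{lemma}

\begin{proof}
If $v_0<0$, the paraboloid arm at $x$ is strictly better. If $v_0=0$, compare $\<v,x\>$ with $\max_{y\in\calY}\<v,y\>$. If $v_0>0$, rescale so that $v_0=1$. The paraboloid arm at $\Pi v$ then beats the raised arm by $D(x,v)-D(\Pi v,v)-b\ge D(x,\Pi v)-b>0$.
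\end{proof}

\section{Regret Lower Bounds}

We next show that no adaptive strategy improves on the first warm-up without leaving $\calA_0$. In all lower bounds the noise is standard Gaussian, and $u$ is drawn from the prior
\[
\nu(u)=\prod_{i=1}^d\cos^2(\pi u_i/2),\qquad u\in\calU .
\]
Each coordinate has Fisher information $\pi^2$, so $\int\|\nabla\nu\|\le\pi\sqrt d$. Write $a_t=(y_t,h_t)$ and $\bar y=T^{-1}\sum_ty_t$. The following lemma says that a replicable algorithm that explores little cannot keep its average arm close to $u$. It is proved in Appendix~\ref{app:resolution}.

\begin{lemma}[Resolution of Replicable Algorithms]\label{lem:resolution}
For every $\rho$-replicable algorithm and all $M,r>0$,
\[
\Pr\Big[\sum_t\|y_t-u\|^2\le M\ \text{ and }\ \|\bar y-u\|<r\Big]\le5\rho+\frac{13\,r}{\sqrt d}+\frac{170\,\rho\,r\sqrt M}{d^{7/2}} .
\]
\end{lemma}

\begin{proposition}\label{prop:lower}
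Let $\calA=\calA(\calX,b)$, $1\le\kappa\le d$, $0<\rho\le1/50$, $T\ge d^7/\rho^2$ and $c_0=10^{-6}$. Each of the following events has probability at most $1/5$, even if the algorithm knows $\calA$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item For a $\rho$-replicable algorithm: all pulls lie in $\calA_0$, and $R_T\le c_0\,d\sqrt T/\rho$.
\item For a $\rho$-replicable algorithm: $u$ is $\kappa$-typical, and $R_T\le c_0\sqrt{\kappa dT}/\rho$.
\item For any algorithm, provided $b\kappa\ge d^{7/2}/(100\sqrt T)$: $u$ is $\kappa$-typical, and $R_T\le c_0\sqrt{dT}$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:lower}. Part (i) forces a good replicable learner to discover raised arms. Part (iii) shows that raised arms do not improve the rate of a non-replicable learner.

\section{Replicable Bandits with an Optimization Oracle}\label{sec:oracle}

Our main result follows. An \emph{oracle algorithm} knows the family $\calF$, but learns about the particular set $\calA\in\calF$ only through $\texttt{Opt}$ and $\texttt{Proj}$.

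\begin{theorem}\label{thm:oracle}
Let $0<\rho\le1/50$, $T\ge d^7/\rho^2$ and $\log T\le s\le d$. There is a nonempty family $\calF$ of convex action sets in $\reals^{d+1}$ with the following properties, where regret is taken in the worst case over $\Theta$.
\begin{enumerate}[label=(\alph*)]
\item \emph{Efficient.} On each $\calA\in\calF$, every algorithm has regret at least $c\sqrt{dT}$, even if it knows $\calA$. A polynomial-time oracle algorithm with one call has regret at most
\[
C\sqrt{dT}\,\Big(1+\sqrt{\log T/(\rho\sqrt s)}\Big).
\]
\item \emph{Replicable.} On each $\calA\in\calF$, the least regret of a $\rho$-replicable algorithm that knows $\calA$ lies between $c\sqrt{sdT}/\rho$ and $C\sqrt{sdT}/\rho$.
\item \emph{Efficient and replicable.} If an oracle algorithm is $\rho$-replicable and makes at most $e^s$ calls on every member of $\calF$, then on some member its regret is at least
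\[
c\,d\sqrt T/\rho .
\]
Regret $C\,d\sqrt T/\rho$ is attained on all of $\calF$ by a $\rho$-replicable oracle algorithm with one call.
\end{enumerate}
\end{theorem}

The gap between (b) and (c) is $\sqrt{d/s}$. Table~\ref{tab} is the case $s=\log^2T\le d$. For $T$ polynomial in $d$, taking $s=d^{1-\epsilon}$ shows that a polynomial gap survives $\exp(d^{1-\epsilon})$ calls.

We now describe the family. Let $\mu(z)$ be $4^{-d}$ times the volume of a ball of radius $\sqrt{2z}$ in $\reals^d$, so that $\mu(\lambda z)=\lambda^{d/2}\mu(z)$. Set
\[
w=\frac{d^{7/2}}{\rho\sqrt{sT}}\le\frac12,\qquad b=w\,e^{-7s/d},\qquad N=\lceil T/\mu(w)\rceil .
\]
Let $\calX$ consist of $N$ independent uniform points of $\calY$. Since $N\mu(w)\le2T\le2e^s$, every fixed $v\in\reals^d$ satisfies
\begin{equation}\label{eq:hide}
\Pr\big[\exists x\in\calX:\ D(x,v)\le b(1+s/d)\big]\le N\mu(we^{-6s/d})\le2e^{-2s}.
\end{equation}
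For $u\in\calU$, write $g_u(x)=D(x,u)-\min_{x'\in\calX}D(x',u)$.

\begin{lemma}[Regular Sets]\label{lem:regular}
With probability at least $0.98$, the set $\calX$ lies in the interior of $\calY$, the $s$-typical parameters have $\nu$-measure at least $0.9$, and for every $u\in\calU$,
\begin{equation}\label{eq:regular}
\min_{x\in\calX}D(x,u)\le w,\qquad\sum_{x\in\calX}e^{-(d/w)g_u(x)}\le T^2 .
\end{equation}
\end{lemma}

The family $\calF$ consists of the sets $\calA(\calX,b)$ for which these conclusions hold. The algorithm in part (b) uses the rule
\begin{equation}\label{eq:gibbs}
P_v(x)\propto\exp\big(-(3d/w)\,D(x,v)\big),\qquad x\in\calX .
\end{equation}
It rounds at the coarse scale $w$, which makes it replicable, and yet it loses only $O(ws/d)$. The proof of Theorem~\ref{thm:oracle} is in Appendix~\ref{app:oracle}.

\begin{remark}
On all our action sets, the uniform distribution on the probes is a G-optimal design for estimating $u$, and it is known in advance. What is hard is to find a nearly optimal arm that is far from the optimal one. This is norm maximization over the surviving arms, the step that \cite{source} isolated and assigned to a separate design oracle. Theorem~\ref{thm:oracle} does not apply to algorithms that have such an oracle for subsets of $\calA$. It shows that optimization and separation alone do not suffice for optimal replicable regret.
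\end{remark}

\section{Replicable Bandits with an Explicit Action Set}\label{sec:np}

A polynomial gap remains when the learner has a full description of $\calA$, including the code of its optimizer. In this section $\rho=1/50$, and \emph{Bayesian regret} means $\E[R_T]$ for $u\sim\nu$ and standard Gaussian noise. Replicability is still required for every $u\in\calU$.

\begin{theorem}\label{thm:np}
To each Boolean formula $\varphi$ one can associate integers $d,T$, polynomial in its size, and a convex action set $\calA_\varphi\subset\reals^{d+1}$ such that the following hold.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Given $\varphi$, exact linear optimization over $\calA_\varphi$ takes deterministic polynomial time.
\item The least Bayesian regret is $\Theta(\sqrt{dT})$, and a polynomial-time algorithm attains this rate.
\item The least Bayesian regret of a $\rho$-replicable algorithm is at most $Cd^{39/40}\sqrt T$ if $\varphi$ is satisfiable, and at least $c\,d\sqrt T$ otherwise.
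\end{enumerate}
Moreover, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm is $\rho$-replicable on every $\calA_\varphi$ and has Bayesian regret within a factor $c\,d^{1/40}$ of the best $\rho$-replicable algorithm.
\end{theorem}

Each satisfying assignment will contribute a few shifted grids of raised arms, with shifts given by an error-correcting code. An objective that reveals a grid is correlated with the codeword of that grid. The optimizer can therefore decode the assignment and check it, and it never has to search for one. We use a Reed--Solomon code concatenated with a Hadamard code, as in \cite{stv}. Appendix~\ref{app:code} proves the form that we need. We have not tried to optimize the exponent $1/40$.

\begin{lemma}[Soft List Decoding]\label{lem:code}
Let $q\ge64n$ be a power of two, $d=q^{20}$ and $\varepsilon=q^{-2}$. There is a map $\Enc:\{0,1\}^n\to\{0,\dots,q-1\}^d$, computable in time polynomial in $d$, with the following property. Given rational-valued functions $f_1,\dots,f_d:\{0,\dots,q-1\}\to[-1,1]$, each of mean zero, one can list in deterministic polynomial time all $\omega$ with $\frac1d\sum_if_i(\Enc(\omega)_i)\le-\varepsilon$.
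\end{lemma}

Let $\varphi$ have $n$ variables, padded so that $n$ is large and at least the original length of $\varphi$. Take the least admissible $q$, and set
\[
\alpha=1/d,\qquad T=q^3d^8,\qquad b=\frac{\alpha^2d}{2}\Big(\frac1{12}-2\varepsilon\Big).
\]
For $\omega\in\{0,1\}^n$ and $j\in\{0,\dots,q-1\}$, define the grid
\[
\calX_{\omega,j}=\calY\cap\prod_{i=1}^d\alpha\Big(\Z+\frac{\Enc(\omega)_i+j}{q}\Big).
\]
Finally, let $\calA_\varphi=\calA(\calX,b)$, where $\calX$ is the union of the grids $\calX_{\omega,j}$ over all $j$ and all satisfying assignments $\omega$. The proof of Theorem~\ref{thm:np} is in Appendix~\ref{app:np}.

\section{Conclusion and Future Directions}

We have shown that efficiency and replicability can each be nearly free in a linear bandit, while together they square the dimension factor in the regret. A statistical theory of replicable bandits therefore does not determine what efficient algorithms can achieve.

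Our instances have three limitations. The action sets depend on the horizon. The parameter set is a cube in an affine hyperplane, and not the whole unit ball. Theorem~\ref{thm:np} concerns Bayesian regret and has a small exponent. It would be interesting to remove each of these. Another question is whether such a gap occurs for a natural combinatorial family, such as matchings or paths.

\appendix

\section{The Proof of Proposition~\ref{prop:lower}}\label{app:lower}

\paragraph{Growth of the loss.}
Suppose that either $u$ is $\kappa$-typical and $a=(y,h)\in\calA$, or $\kappa=d$ and $a\in\calA_0$. We claim that
\begin{equation}\label{eq:growth}
\|y-u\|^2\le4d\,L_u(a),\qquad\|y-u\|\le\frac{4L_u(a)}{\sqrt d}+2\sqrt{\frac{d\,L_u(a)}{\kappa}} .
\end{equation}
The left sides are convex in $a$ and the right sides are concave, so it suffices to check the generating arms. Probes satisfy \eqref{eq:growth} by \eqref{eq:probe}. Paraboloid arms have $\|y-u\|^2=2L_u$. For a raised arm, typicality gives $L_u=D(x,u)-b\ge\kappa D(x,u)/(2d)$, that is, $\|x-u\|^2\le4dL_u/\kappa$.

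\paragraph{Parts (i) and (ii).}
Take $\kappa=d$ in part (i). Put $U=c_0\sqrt{\kappa dT}/\rho$ and $\bar L=d^2U/T$. The bound on $T$ gives $\bar L\le c_0$. On the event in question, $\sum_tL_u(a_t)\le d^2U$. Apply \eqref{eq:growth} to each pull and to the average pull. This gives
\[
\sum_t\|y_t-u\|^2\le M:=4d^3U,\qquad\|\bar y-u\|<r:=4\sqrt{d\bar L/\kappa}.
\]
By Lemma~\ref{lem:resolution}, the probability of the event is at most
\[
5\rho+52\sqrt{c_0}+\frac{1360\,\rho U}{\sqrt{\kappa dT}}=5\rho+52\sqrt{c_0}+1360\,c_0\le\frac15 .
\]

\paragraph{Part (iii).}
We use a truncated form of the van Trees argument \cite{gl}. Put $U=c_0\sqrt{dT}$, $\bar L=d^2U/T\le c_0$ and $r=2\sqrt{\bar L}$. Let $G$ be the event in question.

Write the average pull, in a fixed measurable way, as $\lambda a'+(1-\lambda)a''$. Here $a'$ is a mixture of paraboloid arms, and $a''$ is a mixture of probes and raised arms. Let $z$ be the $y$-part of $a'$. It is a function of the pulls alone. On $G$ we have $L_u(a'')\ge\min\{d^2/8,\,b\kappa/d\}\ge2\bar L$. Hence $\lambda\ge1/2$ and $L_u(a')\le2\bar L$. Using \eqref{eq:growth}, we conclude that on $G$,
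\[
\|z-u\|\le r,\qquad\sum_t\|y_t-z\|^2\le8d^3U+2Tr^2\le9d^3U .
\]

Let $\chi(x)=\min\{1,(2-x)_+\}$, and let $P_z$ be the orthogonal projection onto $z^\perp$. For a fixed history, define a vector field in $u$ by
\[
F(u)=\one\Big\{\sum_t\|y_t-z\|^2\le9d^3U\Big\}\;\chi\big(\|u-z\|/r\big)\;P_z(u-z).
\]
Almost everywhere, $\dv F\ge(d-1)\one_G-2$. Wherever $F\ne0$, we have
\[
\|F\|\le2r,\qquad|\<F,u\>|=|\<F,u-z\>|\le4r^2,\qquad\sum_t\|y_t-u\|^2\le20d^3U .
\]
Given the seed, the gradient in $u$ of the log-likelihood of the rewards is $S=d^{-2}\sum_ty_t\eta_t$. Integration by parts in $u$ gives $\E[\dv F]=-\E\<F,\nabla\log\nu+S\>$.

Split $d^2S=\sum_t(y_t-u)\eta_t+u\sum_t\eta_t$. Stop the first sum just before $\sum_t\|y_t-u\|^2$ exceeds $20d^3U$. The stopped martingale has second moment at most $20d^3U$, and it equals the full sum wherever $F\ne0$. Therefore
\begin{align*}
(d-1)\Pr[G]-2&\le2\pi r\sqrt d+d^{-2}\big(2r\sqrt{20d^3U}+4r^2\sqrt T\big)\\
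&\le13\sqrt{c_0d}+18c_0d+16c_0\sqrt d .
\end{align*}
It follows that $\Pr[G]\le1/5$. \qed

\section{The Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}

\subsection{Lower Bounds}

For (a) and (b), apply parts (iii) and (ii) of Proposition~\ref{prop:lower} with $\kappa=s$. The hypothesis of part (iii) holds because $bs\ge e^{-7}ws\ge50e^{-7}d^{7/2}/\sqrt T$. Typical parameters have measure at least $0.9$, so $R_T$ exceeds the stated threshold with probability at least $0.7$.

For (c), draw $\calX$ as in Section~\ref{sec:oracle}, independently of $u\sim\nu$, the seed and the noise. Fix the last three. Define a \emph{reference run} by answering all calls with the oracles of $\calA_0$. Stop it if it attempts more than $e^s$ calls, or if it attempts to pull an arm outside $\calA_0$.

We attach linear functionals to this run. A call to $\texttt{Opt}$ contributes its argument. A call $\texttt{Proj}(a)$ or an attempted pull of $a$, with $a\notin\calA_0$, contributes $\<a-a_0,\cdot\>$, where $a_0$ is the projection of $a$ onto $\calA_0$. There are at most $e^s+1$ functionals, and they do not depend on $\calX$. By \eqref{eq:hide}, the probability that one of them reveals a point of $\calX$ is at most $4e^{-s}\le0.01$.

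Suppose that none does, and that $\calA=\calA(\calX,b)$ belongs to $\calF$. By Lemma~\ref{lem:reveal}, each functional has the same maximizers over $\calA$ as over $\calA_0$. Thus the answers of $\texttt{Opt}$ are unchanged. Also, $a_0$ maximizes $\<a-a_0,\cdot\>$ over $\calA$, so it remains the projection of $a$, and $a\notin\calA$. The true run therefore follows the reference run. Since the true run makes at most $e^s$ calls and pulls only arms of $\calA$, the reference run is never stopped. So all pulls lie in $\calA_0$.

This happens with probability at least $0.97$. Applying Proposition~\ref{prop:lower}(i) to each member of $\calF$, we obtain
\[
\Pr\big[\calA\in\calF\ \text{ and }\ R_T>c_0d\sqrt T/\rho\big]\ge0.77 .
\]
Hence some $\calA\in\calF$ and $u\in\calU$ have $\E[R_T]\ge0.77\,c_0\,d\sqrt T/\rho$.

\subsection{The Upper Bound in (b)}

Let $\beta=3d/w$ and $k=\rho^2/(24w)$. Run Algorithm~\ref{alg} with the rule \eqref{eq:gibbs} and $\sigma^2=k/\beta^2=\rho^2w/(216d^2)$. Fix $u$ and write $g=g_u$. By \eqref{eq:regular}, $D(x,u)\le w+g(x)$. Note that
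\[
P_{\wh u}(x)\propto P_u(x)\,e^{\beta\<\xi,x-u\>}.
\]

\paragraph{Replicability.}
Since $P_u(x)\le e^{-\beta g(x)}$, \eqref{eq:regular} gives $\E_{x\sim P_u}e^{(d/w)g(x)}\le T^2$. We use $\E\xi=0$, Jensen's inequality and subgaussianity, and then Jensen's inequality again with $kw/d\le1$:
\begin{align*}
\E[\KL(P_u\|P_{\wh u})]&=\E_\xi\log\E_{x\sim P_u}e^{\beta\<\xi,x-u\>}\le\log\E_{x\sim P_u}e^{kD(x,u)}\\
&\le kw+\frac{kw}{d}\log T^2\le3kw=\frac{\rho^2}{8}.
\end{align*}
Pinsker's inequality now gives \eqref{eq:tv}.

\paragraph{Regret.}
Let $x_0\in\calX$ be nearest to $u$. Then $P_{\wh u}(x)\le e^{-\beta g(x)+\beta\<\xi,x-x_0\>}$ and $\|x-x_0\|^2\le8D(x,u)$. Hence
\[
\E[P_{\wh u}(x)]\le e^{-\beta g(x)+4k(w+g(x))}\le e^{1-2(d/w)g(x)} .
\]
By \eqref{eq:regular}, the selected point $\wh x$ satisfies $\E e^{(d/w)g(\wh x)}\le eT^2$, so $\E[g(\wh x)]\le3(w/d)\log T$. Moreover,
\[
\ell_u(\wh x)=g(\wh x)+(D(x_0,u)-b)_+\le g(\wh x)+w-b\le g(\wh x)+7ws/d .
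\]
Substituting in \eqref{eq:regret} and using the definition of $w$,
\[
\E[R_T]\le\frac{Cd^4}{\rho^2w}+\frac{10\,Tws}{d^3}=(C+10)\frac{\sqrt{sdT}}{\rho}.
\]

\subsection{The Upper Bounds in (a) and (c)}

Both use the following lemma, proved in Appendix~\ref{app:greedy}. It covers every $u\in\calU$, including those for which a raised arm is optimal.

\begin{lemma}[One Oracle Call]\label{lem:greedy}
Let $\calA\in\calF$ and $u\in\calU$. Suppose that $\wt u-u$ is $\tau$-subgaussian with $\tau^2\le w/(256d)$. If $\wt a$ maximizes $\<\wt u,y\>+h$ over $\calA$, then $\E[\ell_u(\wt a)]\le C(d\tau^2+\tau\sqrt{w\log T})$.
\end{lemma}

Since $s\le d$, its hypothesis holds whenever $\tau^2\le d^2/(256\rho\sqrt T)$.

For (a), take $\sigma^2=d^{3/2}/(256\sqrt T)$ and commit to the oracle's answer for $\wt u=\wh u$. By \eqref{eq:regret}, the regret is at most
\[
C\Big(\frac{d^2}{\sigma^2}+\frac{T\sigma^2}{d}+\frac{T\sigma\sqrt{w\log T}}{d^2}\Big)\le C'\sqrt{dT}\Big(1+\sqrt{\frac{\log T}{\rho\sqrt s}}\Big).
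\]

For (c), take $\gamma^2=d^2/(512\rho\sqrt T)$ and $\sigma=\rho\gamma/(2\sqrt d)$. Draw $\wt u\sim N(\wh u,\gamma^2I)$ by correlated sampling, and commit to the oracle's answer for $\wt u$. The expected distance between $N(\wh u,\gamma^2I)$ and $N(u,\gamma^2I)$ in total variation is at most $\E\|\xi\|/(2\gamma)\le\rho/4$. So, as in \eqref{eq:tv}, the algorithm is $\rho$-replicable. Lemma~\ref{lem:greedy} applies with $\tau^2=2\gamma^2$, and the regret is at most
\[
C\,\frac{\sqrt T}{\rho}\Big(d+\frac{d^{3/4}\sqrt{\log T}}{s^{1/4}}\Big)\le2C\,\frac{d\sqrt T}{\rho},
\]
because $\log T\le s\le d$. \qed

\section{The Proof of Theorem~\ref{thm:np}}\label{app:np}

We will use an elementary fact. For $z\in\reals$, round each of the $q$ numbers $z-j/q$ to its nearest integer, breaking ties upward. The errors form an arithmetic progression with step $1/q$ and mean $m$, where $|m|\le1/(2q)$. Its variance is $(1-\varepsilon)/12$, so
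\begin{equation}\label{eq:dither}
\frac1{12}-\frac{\varepsilon}{12}\le\frac1q\sum_{j=0}^{q-1}\dist^2(z-j/q,\Z)\le\frac1{12}+\frac{\varepsilon}{6}.
\end{equation}

\paragraph{Part (a).}
Optimizing over the paraboloid, or over one grid, splits into $d$ one-dimensional problems. The probes can be enumerated. By Lemma~\ref{lem:reveal}, it remains to list the grids that contain a revealed point. So let $v_0>0$ and $p=\Pi(v/v_0)$. For each $j$, consider the functions
\[
e\mapsto\dist^2\big(p_i/\alpha-(e+j)/q,\ \Z\big),\qquad i\in[d].
\]
If $\calX_{\omega,j}$ contains a revealed point, their average value at the symbols of $\Enc(\omega)$ is at most $1/12-2\varepsilon$. By \eqref{eq:dither}, this average is at most $-\varepsilon$ once the functions are centered. Lemma~\ref{lem:code} lists all such $\omega$. We discard those that do not satisfy $\varphi$, optimize over the remaining grids, and return the best arm found.

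\paragraph{Part (b).}
The density $\cos^2(\pi x/2)=(1+\cos\pi x)/2$ has the same sum over every coset of $\alpha\Z$ in $[-1,1)$. So under $\nu$, the numbers $u_i/\alpha$ are independent and uniform modulo one. The variables $\dist^2(u_i/\alpha-z_i,\Z)$ then lie in $[0,1/4]$ and have mean $1/12$, for any fixed shifts $z_i$. By Hoeffding's inequality and a union bound over the grids, with probability at least $1-q2^ne^{-32\varepsilon^2d}\ge1-1/T$,
\[
D(x,u)\ge\frac{\alpha^2d}{2}\Big(\frac1{12}-\varepsilon\Big)\ge b(1+\varepsilon)\qquad\text{for all }x\in\calX .
\]
Such a $u$ is $\kappa$-typical with $\kappa=\varepsilon d$. Since $b\kappa\ge1/(48q^2)\ge d^{7/2}/\sqrt T$, Proposition~\ref{prop:lower}(iii) gives the lower bound.

For typical $u$ we have $\ell_u=L_u$, and the other parameters contribute at most $2$ to the Bayesian regret. Run Algorithm~\ref{alg} with $\sigma^2=d^{3/2}/\sqrt T$, and commit to the paraboloid arm at $\Pi\wh u$. Then $\E[L_u(\wh a)]\le d\sigma^2/2$, and \eqref{eq:regret} gives $O(\sqrt{dT})$.

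\paragraph{Part (c).}
If $\varphi$ is unsatisfiable, then $\calA_\varphi=\calA_0$ and Proposition~\ref{prop:lower}(i) applies.

Otherwise fix a satisfying assignment $\omega$. Let $\gamma:[0,1]\to[0,\pi/2]$ rise linearly from $0$ to $\pi/2$ on the \emph{window} $[\frac12-\frac1{2q},\frac12+\frac1{2q})$, and be constant on either side. To \emph{soft-round} $z=k+f$, where $k\in\Z$ and $f\in[0,1)$, output $k+1$ with probability $\sin^2\gamma(f)$ and $k$ otherwise. Call this distribution $p_z$.

The rule $P_v$ is as follows. Take a uniform $j$ from the seed, clip $v$ to $\calU$, and put $o_i=(\Enc(\omega)_i+j)/q$. Independently for each $i$, soft-round $v_i/\alpha-o_i$ to an integer $k_i$ and set $x_i=\alpha(k_i+o_i)$. The result is a raised arm $x\in\calX_{\omega,j}$. We run Algorithm~\ref{alg} with $\sigma^2=\rho^2\alpha^2/(64qd)$. Below, $\wh u$ denotes the clipped estimate, so $\E(\wh u_i-u_i)^2\le\sigma^2$.

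\emph{Replicability.} The curve $z\mapsto\sqrt{p_z}\in\ell_2(\Z)$ is continuous. It has speed $\pi q/2$ when the fractional part of $z$ is in the window, and speed zero otherwise. Exactly one of the $q$ shifts puts a given point in the window. By Cauchy--Schwarz along the curve,
\[
\E_j\big\|\sqrt{p_{z-j/q}}-\sqrt{p_{z'-j/q}}\big\|^2\le\frac{\pi^2q}{4}(z-z')^2 .
\]
We have $\TV(P,P')\le\|\sqrt P-\sqrt{P'}\|$, and the square of the right side is subadditive over product distributions. Hence
\[
\E[\TV(P_{\wh u},P_u)]\le\sqrt{\frac{\pi^2qd\sigma^2}{4\alpha^2}}=\frac{\pi\rho}{16}\le\frac\rho4 .
\]

\emph{Regret.} Fix $\wh u$ and a coordinate $i$. Soft rounding can differ from nearest rounding for only one value of $j$. When it does, it changes the integer by one and increases the squared error by at most $1/q$. Together with \eqref{eq:dither} and the bound on $m$, this gives
\[
\E(x_i-\wh u_i)^2\le\alpha^2(1/12+2\varepsilon),\qquad|\E(x_i-\wh u_i)|\le2\alpha/q .
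\]
Now average over $\wh u$ and use $\sigma\le\alpha/q$:
\[
\E(x_i-u_i)^2\le\alpha^2(1/12+2\varepsilon)+4\alpha\sigma/q+\sigma^2\le\alpha^2(1/12+7\varepsilon).
\]
Thus $\E[L_u(x)]=\E[D(x,u)]-b\le5\varepsilon\alpha^2d$. Treating atypical parameters as in part (b), the Bayesian regret is at most
\[
\frac{34d^2}{\sigma^2}+\frac{5\varepsilon\alpha^2T}{d}+2\le Cqd^5=C\,\frac{d\sqrt T}{\sqrt q}=Cd^{39/40}\sqrt T .
\]

\paragraph{The reduction.}
Suppose that an algorithm as in the last sentence of the theorem exists. Given $\varphi$, draw $u\sim\nu$, simulate the algorithm, and compute $S=d^{-2}\sum_tL_u(a_t)\le R_T$. Accept if $S\le c_0d\sqrt T/\rho$.

If $\varphi$ is unsatisfiable, then $S=R_T$, and by Proposition~\ref{prop:lower}(i) we accept with probability at most $1/5$. If $\varphi$ is satisfiable, then $\E[R_T]\le cC\,d\sqrt T$. For small enough $c$, Markov's inequality shows that we accept with probability at least $4/5$. The algorithm reads polynomially many bits of each reward, so polynomial precision suffices to simulate it with negligible error. Hence satisfiability is in $\mathsf{BPP}$. \qed

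\section{Deferred Lemmata}

\subsection{The Proof of Lemma~\ref{lem:resolution}}\label{app:resolution}

Fix the seed. For an action sequence $\ba=((y_t,h_t))_{t\le T}$, let $S_\ba\subseteq\reals^T$ be the set of reward sequences that make the algorithm play $\ba$. By induction on $t$, the algorithm plays $\ba$ exactly when $\big((\<u,y_t\>+h_t)/d^2+\eta_t\big)_t\in S_\ba$. Let $p_\ba(u)$ be the probability of this event. Only countably many of the disjoint sets $S_\ba$ have positive measure. Differentiating the Gaussian density and applying Cauchy--Schwarz gives, for every $v\in\reals^d$,
\begin{equation}\label{eq:deriv}
|\<\nabla p_\ba(u),v\>|\le d^{-2}\Big(\sum_t\<y_t,v\>^2\Big)^{1/2}.
\end{equation}
Two runs with this seed disagree with probability $\delta(u)=1-\sum_\ba p_\ba(u)^2\ge1-\max_\ba p_\ba(u)$.

\paragraph{A vector field for each sequence.}
Consider only those $\ba$ for which the matrix $\sum_t(y_t-\bar y)(y_t-\bar y)^\top$ has trace at most $M$. Let $W_\ba$ be the subspace orthogonal to $\bar y$ and to the top $\lfloor d/2\rfloor$ eigenvectors of this matrix. Then $\dim W_\ba\ge d/4$, and
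\begin{equation}\label{eq:flat}
\sum_t\<y_t,v\>^2\le(2M/d)\|v\|^2\qquad\text{for }v\in W_\ba .
\end{equation}
Let $F_\ba(u)$ be the projection of $u$ onto the ball of radius $r$ about the origin in $W_\ba$. This map is Lipschitz and monotone, so $\dv F_\ba\ge0$ almost everywhere.

Let $E(\ba,u)$ be the indicator of the event in the lemma. If $E(\ba,u)=1$, then $\ba$ satisfies the trace condition. Since $\bar y\perp W_\ba$, the component of $u$ in $W_\ba$ also has norm less than $r$. Therefore $\dv F_\ba(u)\ge(d/4)E(\ba,u)$.

\paragraph{Gluing the fields.}
Let $\psi$ be a $C^1$ function with $\psi=0$ on $[0,0.6]$, $\psi=1$ on $[0.8,1]$ and $0\le\psi'\le6$. Put
\[
F(u)=\sum_\ba\psi(p_\ba(u))\,F_\ba(u).
\]
By \eqref{eq:deriv}, the functions $p_\ba$ are uniformly Lipschitz. At most one of them exceeds $1/2$ at any point, so near each point at most one term is nonzero. Hence $F$ is locally Lipschitz and $\|F\|\le r$.

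If $\psi'(p_\ba(u))\ne0$, then the most likely sequence has probability at most $0.8$, and so $\delta(u)\ge1/5$. Thus $\sum_\ba\psi'(p_\ba)\le30\delta$. With \eqref{eq:deriv} and \eqref{eq:flat}, this yields
\[
\dv F\ge\frac d4\sum_\ba\psi(p_\ba)E(\ba,u)-30\,\delta\,\frac{r\sqrt{2M/d}}{d^2}.
\]
On the other hand, $\int\nu\dv F=-\int\<\nabla\nu,F\>\le\pi r\sqrt d$.

Finally, given $u$ and the seed, the event has probability at most $\sum_\ba\psi(p_\ba)E(\ba,u)+5\delta$. This is trivial if $\delta\ge1/5$. Otherwise one sequence has probability at least $1-\delta$, and its weight $\psi$ equals one. Combining the three bounds, the probability of the event given the seed is at most
\[
\frac{4\pi r}{\sqrt d}+\Big(5+\frac{120\sqrt2\,r\sqrt M}{d^{7/2}}\Big)\int\nu\,\delta .
\]
By replicability, the average of $\int\nu\,\delta$ over the seed is at most $\rho$. \qed

\subsection{The Proof of Lemma~\ref{lem:regular}}

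The points are interior almost surely. By \eqref{eq:hide} and Markov's inequality, the claim about typical parameters fails with probability at most $20e^{-2s}\le0.01$.

Fix $u\in\calU$. Since $w\le1/2$, the ball $\{D(\cdot,u)\le w\}$ lies in $\calY$. Also $N\mu(w-w/d)\ge T(1-1/d)^{d/2}\ge T/2$. So, except with probability $e^{-T/2}$, some $x\in\calX$ has $D(x,u)\le w-w/d$.

Next let $Y(u)=\sum_{x\in\calX}e^{-(d/w)(D(x,u)-w)_+}$. This is a sum of independent variables in $[0,1]$, and
\[
\E[Y(u)]\le N\int_0^\infty e^{-z}\mu\big(w(1+z/d)\big)\,dz\le2T\int_0^\infty e^{-z/2}\,dz=4T .
\]
By Chernoff's bound, $Y(u)\le24T$ except with probability $2^{-24T}$.

For $x\in\calY$, the function $D(x,\cdot)$ is $3\sqrt d$-Lipschitz on $\calU$. Take a grid in $\calU$ of spacing at most $w/(3d^2)$, with at most $(6d^2/w+2)^d\le T^d$ points. Moving to the nearest grid point changes each $D(x,u)$ by at most $w/d$. Both bounds hold on the whole grid except with probability $T^d(e^{-T/2}+2^{-24T})\le0.01$. In that case every $u\in\calU$ has $\min_xD(x,u)\le w$ and $Y(u)\le24eT\le T^2$. The first of these gives $g_u(x)\ge(D(x,u)-w)_+$, and \eqref{eq:regular} follows. \qed

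\subsection{The Proof of Lemma~\ref{lem:greedy}}\label{app:greedy}

Let $\zeta=\wt u-u$, let $\wt a=(\wt y,\wt h)$, and let $(y^\star,h^\star)$ be an optimal arm for $u$. The optimality of $\wt a$ for $\wt u$ gives $\ell_u(\wt a)\le\<\zeta,\wt y-y^\star\>$. Hence
\[
\ell_u(\wt a)\le Z(\wt a)+2\<\zeta,u-y^\star\>,\qquad\text{where }Z(y,h)=2\<\zeta,y-u\>-\ell_u(y,h).
\]
The inner product in the first inequality has mean zero. Since $Z$ is affine, it suffices to bound $\E\max Z_+$ over each of the three kinds of generating arms.

On the paraboloid, $\ell_u\ge\|y-u\|^2/2$. So $Z\le2\|\zeta\|^2$, which has mean at most $2d\tau^2$.

For a probe, \eqref{eq:probe} shows that $V=2\<\zeta,y-u\>$ is $\tau d^{3/2}$-subgaussian, and that $Z_+\le(V-d^2/8)_+\le V^4/(d^2/8)^3$. Summing the expectations over the $d$ probes gives at most $Cd\tau^4\le Cd\tau^2$.

For a raised arm, $\ell_u(x)\ge g_u(x)$ and $D(x,u)\le w+g_u(x)$. Let $\lambda=2d/w+\sqrt{\log T/(\tau^2w)}$. The hypothesis on $\tau$ and the bound $\log T\le d$ give $\lambda\tau^2\le1/8$. Therefore
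\[
\E e^{\lambda Z(x)}\le e^{4\lambda^2\tau^2(w+g_u(x))-\lambda g_u(x)}\le e^{4\lambda^2\tau^2w}\,e^{-(d/w)g_u(x)} .
\]
By \eqref{eq:regular} and Jensen's inequality,
\[
\E\max_xZ(x)_+\le\frac1\lambda\log\big(1+T^2e^{4\lambda^2\tau^2w}\big)\le4\lambda\tau^2w+\frac{3\log T}{\lambda}\le8d\tau^2+7\tau\sqrt{w\log T}.
\]
Adding the three bounds proves the lemma. \qed

\subsection{The Proof of Lemma~\ref{lem:code}}\label{app:code}

We use the following theorem of \cite{gs}. Given $m$ distinct pairs in $\F_Q\times\F_Q$, one can list all polynomials of degree at most $n$ that pass through more than $\sqrt{nm}$ of them, in deterministic time polynomial in $m$ and $Q$.

Let $Q=q^{10}$. Identify $\F_Q$ with the vector space $\F_q^{10}$, and identify $\F_q$ with $\{0,\dots,q-1\}$ by any bijection. Let $p_\omega(X)=\sum_{k=1}^n\omega_kX^{k-1}$. Index the $d=Q^2$ positions by pairs $(z,a)\in\F_Q\times\F_q^{10}$, and set $\Enc(\omega)_{z,a}=\<p_\omega(z),a\>$.

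For $z,v\in\F_Q$, compute $B_{z,v}=\E_a[f_{z,a}(\<v,a\>)]$. Under the uniform distribution on $(a,e)\in\F_q^{10}\times\F_q$, the functions $\phi_v(a,e)=q\one\{e=\<v,a\>\}-1$ are pairwise orthogonal and have squared norm $q-1$. Moreover $B_{z,v}=\E_{a,e}[\phi_v(a,e)f_{z,a}(e)]$. Bessel's inequality gives $\sum_vB_{z,v}^2\le q$. So the number $m$ of pairs $(z,v)$ with $B_{z,v}\le-\varepsilon/2$ is at most $4qQ/\varepsilon^2$.

Suppose that $\omega$ must be listed. Then $\E_z[B_{z,p_\omega(z)}]\le-\varepsilon$. Since $B_{z,v}\ge-1$, the polynomial $p_\omega$ passes through at least $\varepsilon Q/2$ of these pairs. This exceeds $\sqrt{nm}$, because $Q=q^{10}>16nq/\varepsilon^4$. The decoder therefore finds $p_\omega$, and each of its candidates can be checked directly. \qed

\end{document}
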